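# Fair Kelly-Strategyproof Choice in Large Electorates Needs Ties on a $\Theta(\log m/m^2)$ Fraction of Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued social choice functions escape the Gibbard–Satterthwaite theorem by declaring ties. This paper determines how often they have to do so. Suppose there are $m\ge3$ alternatives, preferences are linear, and the number of agents is sufficiently large in terms of $m$. Then the least fraction of preference profiles on which an anonymous, neutral, and Kelly-strategyproof function is tied is of order $\log m/m^2$. This order is attained by a function that is also Pareto-optimal and Fishburn-strategyproof. Hence ties do not vanish as the electorate grows, but they can be made to vanish if the number of alternatives grows afterwards. In the same limit, every anonymous and neutral set-monotonic function is tied almost always.

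**JEL Classification Codes:** D71, C70

## 1 Introduction

Gibbard (1973) and Satterthwaite (1975) proved that a strategyproof social choice function (SCF) that always names a single winner is dictatorial or has at most two outcomes. A standard objection is that a *fair* SCF, one that is anonymous and neutral, cannot always name a single winner. However, fairness alone calls for very few ties. For example, the fraction of profiles on which Borda's rule is tied tends to zero as the electorate grows. This leaves open how many ties are needed for strategyproofness.

The natural setting for this question is the preference extension of Kelly (1977), under which an agent only manipulates if he cannot lose, however ties are broken. Kelly (1977) and Barberà (1977a) asked whether reasonable SCFs can be strategyproof in this sense. Brandt (2015) answered affirmatively by showing that all *set-monotonic* SCFs are, including the top cycle, the minimal covering set, and the bipartisan set. He also noted that set-monotonicity conflicts with decisiveness, and suggested looking for the finest Kelly-strategyproof SCFs.

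Related results indicate that strategyproof SCFs must be rather indecisive. Barberà (1977b) obtained an impossibility for positively responsive SCFs. Brandt, Bullinger, and Lederer (2022) derived several forms of indecisiveness for weak preferences. Brandt and Lederer (2023) used the slightly stronger notion based on Fishburn's (1972) extension. They showed that a neutral, homogeneous, non-imposing, and strategyproof SCF that depends only on majority margins always contains the top cycle. In particular, it names a single winner only if there is a Condorcet winner. The latter is also true of fair set-monotonic SCFs (Remark 1), and Condorcet winners are rare among profiles with many agents and alternatives.

We show that fair strategyproof SCFs can nevertheless be single-valued almost everywhere, and we find the optimal rate. With $m\geq 3$ alternatives, linear preferences, and sufficiently many agents, there is a fair, Pareto-optimal, and Fishburn-strategyproof SCF that is tied on an $O(\log m/m^2)$ fraction of profiles. Its average number of winners is therefore $1+O(\log m/m)$. Conversely, every fair Kelly-strategyproof SCF is tied on an $\Omega(\log m/m^2)$ fraction of profiles, whatever information it uses.

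The lower bound is related to quantitative versions of the Gibbard–Satterthwaite theorem (Friedgut et al., 2011; Mossel and Rácz, 2015). These count the manipulable profiles of single-valued SCFs, and their bounds decay with the number of agents. Our bound does not decay, and in this respect resembles the quantitative Arrow theorems of Kalai (2002) and Mossel (2012). Those theorems assume independence of irrelevant alternatives, which we do not.

The rate has a simple explanation. Conflicts between three close contenders can be confined to the agents who rank one contender first and another one last. Among $n$ agents, about $n/m^2$ are of this kind, so their tallies fluctuate by about $\sqrt n/m$. Three leading alternatives are that close with probability about $\log m/m^2$. To prove that no SCF avoids such situations, we use a parity argument in the style of Gromov (2010) and an expansion argument adapted from Kaufman, Kazhdan, and Lubotzky (2016).

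The paper ends with remarks on set-monotonic SCFs, three alternatives, Condorcet extensions, Borda's rule, and lotteries.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be a set of agents, $A$ a set of $m\ge3$ alternatives, and $\mathcal L$ the set of the $M=m!$ linear orders, or *rankings*, of $A$. In a profile $R\in\mathcal L^N$, agent $i$ has the ranking $R_i$ with strict part $P_i$. Two profiles are *adjacent* if they differ for exactly one agent. The majority margin $\operatorname{maj}_R(a,b)$ is the number of agents who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. A *Condorcet winner* has a positive margin over every other alternative.

An SCF $f$ maps every profile to a nonempty subset of $A$. It is *fair* if it is invariant under renaming agents and commutes with renaming alternatives. It is *Pareto-optimal* if $f(R)\subseteq PO(R)$ for all $R$, where $PO(R)$ is the set of alternatives to which no alternative is unanimously preferred. We write
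$$\operatorname{tie}(f)=\Pr\big[\,|f(R)|>1\,\big],$$
where $R$ is uniformly distributed on $\mathcal L^N$. Constants hidden by $O$, $\Omega$, and $\Theta$ are absolute, and "$m$ is large" means that $m$ exceeds an absolute constant.

### 2.1 Strategyproofness

Let $X\neq Y$ be nonempty sets of alternatives. Agent $i$ *Kelly-prefers* $X$ to $Y$ if $x\,R_i\,y$ for all $x\in X$ and $y\in Y$. He *Fishburn-prefers* $X$ to $Y$ if this holds for all $x\in X$ and $y\in Y$ that are not both in $X\cap Y$.

**Definition 1.** An SCF $f$ is *Kelly-strategyproof* if there are no profiles $R,R'$ that differ only for an agent $i$ who, according to $R_i$, Kelly-prefers $f(R')$ to $f(R)$. *Fishburn-strategyproofness* is defined analogously.

Fishburn-strategyproofness implies Kelly-strategyproofness. The two extensions agree when one of the sets is a singleton.

We say that changing one agent's ranking from $\pi$ to $\sigma$ *supports* $a$ if $\pi$ ranks $a$ last or $\sigma$ ranks $a$ first. The following observation corresponds to conditions SP1 and SP2 of Brandt, Bullinger, and Lederer (2022). It is the only consequence of strategyproofness used in our lower bound.

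**Lemma 1.** *If $f$ is Kelly-strategyproof, $f(R)=\{a\}$, and $R'$ arises from $R$ by a change that supports $a$, then $f(R')=\{a\}$.*

*Proof.* An agent who ranks $a$ last prefers every other set to $\{a\}$. An agent who ranks $a$ first prefers $\{a\}$ to every other set. So if $f(R')\neq\{a\}$, there is a manipulation from $R$ to $R'$ or from $R'$ to $R$. ∎

### 2.2 Margin systems

We now pass to the limit of large electorates. Let $n_\pi(R)$ be the number of agents with ranking $\pi$, and put
$$z(R)=\Big(\frac{n_\pi(R)-n/M}{\sqrt n}\Big)_{\pi\in\mathcal L}\in V=\Big\{z\in\mathbb R^{\mathcal L}:\sum_\pi z_\pi=0\Big\}.$$
We use the inner product $\langle v,w\rangle=M\sum_\pi v_\pi w_\pi$, its norm $\|v\|$, and the norm $|v|=\frac12\sum_\pi|v_\pi|\le\|v\|$. By the central limit theorem, $z(R)$ converges in distribution to the standard Gaussian measure $\gamma$ on the Euclidean space $V$.

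Let $e_\pi$ be the coordinate vector of $\pi$. We call $e_\sigma-e_\pi$ the *transfer* from $\pi$ to $\sigma$. Let $e_{ab}$ be the average of $e_\pi$ over all rankings with $a$ first and $b$ last, and let $u_a$ be the average of $e_{ab}-e_{ba}$ over all $b\ne a$. Then $\|e_{ab}\|\le m$ and $\|u_a\|^2=2m$. Square brackets denote indicators.

**Definition 2.** A *margin system* is a family of functions $\varphi_a\colon V\to\mathbb R$, $a\in A$, with the following properties.

- **(M1)** $\varphi_a+\varphi_b\le0$ for all $a\ne b$.
- **(M2)** For all $z\in V$, $t\ge0$, and $\pi,\sigma\in\mathcal L$,
$$\varphi_a\big(z+t(e_\sigma-e_\pi)\big)\ge\varphi_a(z)+t\big([\sigma\text{ ranks }a\text{ first}]+[\pi\text{ ranks }a\text{ last}]-1\big).$$
- **(M3)** The family commutes with renaming alternatives.

Its *tie region* is $T=\{z:\varphi_a(z)\le0\text{ for all }a\}$.

One may think of $\varphi_a$ as the margin of victory of $a$. Every $v\in V$ is a nonnegative combination of transfers with total weight $|v|$. Hence (M2) implies, for all real $t$,
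$$|\varphi_a(z+v)-\varphi_a(z)|\le|v|,\qquad \varphi_a(z+tu_a)=\varphi_a\big(z+t(e_{ab}-e_{ba})\big)=\varphi_a(z)+t.\tag{1}$$
In particular, level sets of $\varphi_a$ have measure zero. By (M1) and (M3), $\gamma(\varphi_a>0)\le1/m$.

**Proposition 1.** *Fix $m$. Suppose that fair Kelly-strategyproof SCFs $f_n$ satisfy $\operatorname{tie}(f_n)\to\tau<1$ along a sequence of electorate sizes $n\to\infty$. Then some margin system has $\gamma(T)\le\tau$.*

*Proof.* Let $W_a^n=\{z(R):f_n(R)=\{a\}\}$. After passing to a subsequence, these sets converge to a closed, possibly empty, set $W_a$. This means that $W_a$ is both the set of limits and the set of cluster points of sequences $z_n\in W_a^n$ (Rockafellar and Wets, 1998, Chapter 4). Apply the portmanteau theorem to the closure of $\bigcup_{n\ge j}W_a^n$ and let $j\to\infty$. Using anonymity, we obtain $\limsup_n\Pr[f_n(R)=\{a\}]\le\gamma(W_a)$. Thus $\sum_a\gamma(W_a)\ge1-\tau$, and by neutrality all $W_a$ are nonempty.

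Let $\Gamma_a$ be the convex cone generated by the transfers that support $a$. When $z(R)$ is bounded, each ranking is held by $n/M-o(n)$ agents, so any $o(n)$ changes can be carried out. Lemma 1 therefore gives $W_a+\Gamma_a\subseteq W_a$.

Let $\pi^+$ rank $a$ first and $\pi^-$ rank $a$ last. Then
$$\begin{aligned}(e_\sigma-e_\pi)+(e_{\pi^+}-e_{\pi^-})&=(e_{\pi^+}-e_\pi)+(e_\sigma-e_{\pi^-}),\\ (e_\sigma-e_\pi)-(e_{\pi^+}-e_{\pi^-})&=(e_\sigma-e_{\pi^+})+(e_{\pi^-}-e_\pi).\end{aligned}\tag{2}$$
Averaging these identities shows that $e_\sigma-e_\pi-\chi u_a\in\Gamma_a$, where $\chi\in\{-1,0,1\}$ is the coefficient of $t$ in (M2). It follows that $v+|v|u_a\in\Gamma_a$ for all $v\in V$.

We next show that the interiors of the sets $W_a$ are disjoint. Let $z$ be interior to $W_a$. For some $\varepsilon>0$, the point $z-\varepsilon(e_{\pi^+}-e_{\pi^-})$ is a limit of points $z(R^n)$ with $f_n(R^n)=\{a\}$. Take any profiles $Q^n$ with $z(Q^n)\to z$. Up to the names of agents, $Q^n$ arises from $R^n$ by $\lfloor\varepsilon\sqrt n\rfloor$ changes from $\pi^-$ to $\pi^+$ and $o(\sqrt n)$ further changes. Pair each further change with one of the former. By the first identity in (2), each pair can be replaced with two changes that support $a$. Hence $f_n(Q^n)=\{a\}$ for large $n$, which can hold for only one $a$.

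Define $\varphi_a(z)=\sup\{t:z-tu_a\in W_a\}$. By neutrality and the preceding paragraph, $W_a\ne V$. Since $W_a\neq\emptyset$ and $v+|v|u_a\in\Gamma_a$ for all $v$, the supremum is finite. Property (M2) follows from $e_\sigma-e_\pi-\chi u_a\in\Gamma_a$, and (M3) from neutrality. Moreover,
$$\{\varphi_a>0\}\subseteq\operatorname{int}W_a\subseteq W_a\subseteq\{\varphi_a\ge0\}.$$
If $\varphi_a(z)+\varphi_b(z)>0$, then by (1) both functions are positive at some point $z+t(e_{ab}-e_{ba})$, which is impossible. This proves (M1). Finally, $\gamma(T)=1-\sum_a\gamma(W_a)\le\tau$. ∎

For the converse we fall back on the Pareto set, as Brandt and Brill (2011) did for the Condorcet rule.

**Proposition 2.** *Fix $m\ge4$ and a margin system. For all large $n$ there are fair, Pareto-optimal, and Fishburn-strategyproof SCFs $f_n$ with $\limsup_n\operatorname{tie}(f_n)\le\gamma(T)$.*

*Proof.* Call $R$ *balanced* if $|n_\pi(R)-n/M|\le n^{3/5}$ for all $\pi$. Let $U_a$ consist of all profiles reachable by changes that support $a$ from a balanced profile $R^0$ with $\varphi_a(z(R^0))>n^{-1/2}$. Let $D_a$ consist of all $R$ with $\operatorname{maj}_R(a,b)>n^{2/3}$ for every $b\ne a$.

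Changes that support $a$ decrease neither $\varphi_a$ nor any margin of $a$. Hence every $R\in U_a$ satisfies $\varphi_a(z(R))>n^{-1/2}$ and $\operatorname{maj}_R(a,b)\ge-Mn^{3/5}$. By (M1) and (1), for large $n$ and $a\neq b$, no profile in $U_a\cup D_a$ is equal or adjacent to a profile in $U_b\cup D_b$. Define
$$f_n(R)=\begin{cases}\{a\}&\text{if }R\in U_a\cup D_a,\\ PO(R)&\text{if there is no such }a.\end{cases}$$
This SCF is fair. It is Pareto-optimal because $a$ is ranked first by some agent on $U_a$ and is a Condorcet winner on $D_a$. The fraction of balanced profiles tends to one, so the bound on ties follows from the central limit theorem.

To prove strategyproofness, let $R$ and $R'$ differ only for agent $i$. Three cases have to be considered.

*Neither profile lies in any $U_a\cup D_a$.* Here we use that the Pareto rule is strategyproof (Feldman, 1979). Indeed, $PO(R)$ contains $i$'s favorite. So if $i$ Fishburn-prefers $PO(R')$, then $PO(R')\subsetneq PO(R)$. Any $y\in PO(R)\setminus PO(R')$ is dominated in $R'$ by some $x\in PO(R')$. Since $x\,P_i\,y$, it is dominated in $R$ too, a contradiction.

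*$R\in D_a$ and $R'\notin U_a\cup D_a$.* Some $b\neq a$ satisfies $\operatorname{maj}_{R'}(a,b)\le n^{2/3}$. This remains true if $b$ is replaced with an alternative that dominates it in $R'$, so we may assume $b\in PO(R')=f_n(R')$. As the margin has dropped, $a\,P_i\,b$ and $b\,P_i'\,a$. This excludes manipulations in both directions.

*$R\in U_a\setminus D_a$ and $R'\notin U_a\cup D_a$.* Let $R$ arise from $R^0$, and take $b$ with $\operatorname{maj}_R(a,b)\le n^{2/3}$. Consider the agents who, in $R^0$, rank $a$ below $b$ but not last. They can support $a$ only by ranking it first, so at most $n^{2/3}$ of them have changed their ranking. Since $m\ge4$, every alternative other than $a$ is first in some ranking of this kind. Agents who ranked $a$ first still do. Thus every alternative is ranked first by at least two agents in $R$, and $f_n(R')=A$. A manipulation in either direction would require that $a$ is last in $R_i$ or first in $R_i'$. Both imply $R'\in U_a$, a contradiction. ∎

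## 3 The Result

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every $m\ge3$ and all $n$ that are sufficiently large in terms of $m$.*

1. *Some fair, Pareto-optimal, and Fishburn-strategyproof SCF $f$ on $\mathcal L^N$ satisfies $\operatorname{tie}(f)\le C\log m/m^2$.*
2. *Every fair Kelly-strategyproof SCF $f$ on $\mathcal L^N$ satisfies $\operatorname{tie}(f)\ge c\log m/m^2$.*

### 3.1 Proof of the upper bound

For bounded $m$, the Pareto rule suffices. So let $m$ be large. By Proposition 2, we need a margin system with $\gamma(T)=O(\log m/m^2)$.

Call the first and the last alternative of a ranking its *extremes*. When comparing $a$ and $b$, agents with an extreme in $\{a,b\}$ cast a full vote, and the others contribute a small Borda score. To avoid cycles, the comparisons among the leading alternatives should all use the same Borda scores. We therefore discount every agent who has a leading alternative as an extreme. Which alternatives lead depends on the discounts, so the scores are defined by a fixed point.

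**Step 1: Scores.** Let $\beta_x(\pi)=0$ if $x$ is an extreme of $\pi$. If $x$ has rank $j\in\{2,\dots,m-1\}$, let $\beta_x(\pi)=\kappa(m+1-2j)/(m-3)$, where $\kappa>0$ is chosen below. For each unordered pair $\{p,q\}$, put
$$Y_{pq,x}(z)=\sum_{\pi\text{ with extremes }p,q}z_\pi\beta_x(\pi),\qquad B_x=\sum_{\{p,q\}}Y_{pq,x}.$$
Under $\gamma$, the vectors $(Y_{pq,x})_{x\ne p,q}$ are independent, and each is an exchangeable centered Gaussian vector with sum zero. The vector $B$ is also exchangeable with sum zero. Choose $\kappa$ such that $B$ is distributed as $(\xi_x-\bar\xi)_{x\in A}$, where the $\xi_x$ are independent standard normal variables with average $\bar\xi$. Then $\kappa\to\sqrt3$, so $|\beta_x|\le2$. Each $Y_{pq}$ has the analogous distribution on $m-2$ coordinates, scaled by $\sqrt\nu$ with $\nu=\Theta(m^{-2})$.

For discounts $w\in[0,1]^A$, let
$$s_x(w)=\sum_{\{p,q\}}(1-w_p)(1-w_q)Y_{pq,x}.$$
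Put $\ell=\sqrt{1.9\log m}$. For $S\subseteq A$ with $|S|\le3$, call $z$ *$S$-regular* if

- **(R1)** at most $m^{0.1}$ alternatives $x\notin S$ have $s_x(\mathbf 1_S)>\ell-1$, and
- **(R2)** $|Y_{pq,x}|\le m^{-0.9}$ and $\big|\sum_{q'\notin S\cup\{p\}}Y_{pq',x}\big|\le m^{-0.45}$ for all distinct $p,q\notin S$ and all $x\in A$.

**Step 2: The fixed point.** Let $z$ be $S$-regular. Let $\mathcal W_S$ be the convex set of all $w\in[0,1]^A$ with $w=1$ on $S$ and $\sum_xw_x\le2m^{0.1}$. On this set, (R2) gives $|\partial s_x/\partial w_p|\le m^{-0.45}+2m^{-0.8}$ for $p\notin S$. Hence
$$\|s(w)-s(w')\|_\infty\le2m^{-0.45}\|w-w'\|_1,\qquad \|s(w)-s(\mathbf 1_S)\|_\infty\le4m^{-0.35}.\tag{3}$$
Let $\Psi_S(w)_x=1$ for $x\in S$. For $x\notin S$, let $\Psi_S(w)_x$ be $s_x(w)-\ell$ truncated to $[0,1]$. By (3), outside $S$ this vector is supported on the alternatives counted in (R1). So $\Psi_S$ maps $\mathcal W_S$ to itself and contracts $\|\cdot\|_1$ by the factor $2m^{-0.35}$. Let $w^S$ be its unique fixed point, and put $s^S(z)=s(w^S)$.

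Let $d_S(z,z')$ be the sum of $|z_\pi-z'_\pi|$ over all rankings with no extreme in $S$. For $S$-regular $z,z'$, put $D=\|s^S(z)-s^S(z')\|_\infty$. The two fixed points differ by at most $2m^{0.1}D$ in $\|\cdot\|_1$. By (3) and $|\beta_x|\le2$, we get $D\le4m^{-0.35}D+2d_S(z,z')$, and thus $D\le4d_S(z,z')$.

**Step 3: The margin system.** For $S=\{a,b\}$, the function $g_{ab}=(s^S_a-s^S_b)/16$ is therefore $\frac12$-Lipschitz with respect to $d_S$ on the set of $S$-regular points, which contains $0$. Following McShane (1934), extend it to $V$ with the same Lipschitz constant by
$$G_{ab}(z)=\tfrac12\inf_{z'}\big(g_{ab}(z')+\tfrac12d_S(z,z')\big)+\tfrac12\sup_{z'}\big(g_{ab}(z')-\tfrac12d_S(z,z')\big),$$
where $z'$ ranges over the $S$-regular points. Note that $G_{ba}=-G_{ab}$.

Let $\operatorname{sgn}_{ab}(\pi)$ be $1$ if $a$ is first or $b$ is last, $-1$ if $b$ is first or $a$ is last, and $0$ otherwise. Define
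$$H_{ab}(z)=\tfrac12\sum_\pi z_\pi\operatorname{sgn}_{ab}(\pi),\qquad\mu_{ab}=H_{ab}+G_{ab},\qquad\varphi_a=\min_{b\ne a}\mu_{ab}.$$
Property (M1) holds because $\mu_{ba}=-\mu_{ab}$, and (M3) holds by construction. Adding $t(e_\sigma-e_\pi)$ to $z$ increases $\mu_{ab}$ by at least
$$\tfrac t2\big(\operatorname{sgn}_{ab}(\sigma)-[\operatorname{sgn}_{ab}(\sigma)=0]\big)+\tfrac t2\big(-\operatorname{sgn}_{ab}(\pi)-[\operatorname{sgn}_{ab}(\pi)=0]\big).$$
Both terms are at least $-t/2$. The first is $t/2$ if $\sigma$ ranks $a$ first, and the second is $t/2$ if $\pi$ ranks $a$ last. This proves (M2).

**Step 4: Ties come from cycles among leaders.** Outside a set of measure $O(m^{-3})$, the following statements hold.

- (R2) holds for all $S$ with $|S|\le3$, and $|H_{ab}|\le m^{-0.45}$ for all $a\neq b$.
- At most $m^{0.1}$ alternatives have $B_x>\ell-2$, and $\max_xB_x\ge\ell+2$.
- No $\mu_{ab}$ is zero.

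The first follows from Gaussian tail bounds, since the standard deviations are $O(m^{-1})$ for $Y_{pq,x}$ and $O(m^{-1/2})$ for the other quantities. The second follows from Chernoff bounds and $\Pr[\xi_x>\ell\pm3]=m^{-0.95+o(1)}$. The third holds almost surely because $\mu_{ab}$ has slope one along $e_{ab}-e_{ba}$.

Call such points $z$ *good*. They satisfy $\|s(\mathbf 1_S)-B\|_\infty\le m^{-0.35}$. Hence they are $S$-regular for all $S$ with $|S|\le 3$, and $\|s^S-B\|_\infty\le5m^{-0.35}$ by (3). In particular,
$$\mu_{ab}>0\quad\text{implies}\quad B_a\ge B_b-11m^{-0.35}.\tag{4}$$

Let $z\in T$ be good. In the tournament with an edge from $x$ to $y$ if $\mu_{xy}>0$, every alternative is beaten. An alternative $a$ of maximal out-degree reaches all others in at most two steps, so it lies on a cycle $a\to b\to c\to a$. By (4), each of $B_a,B_b,B_c$ is at least $\max_xB_x-m^{-0.3}$.

Put $S=\{a,b,c\}$. Then $s^S_x\ge\ell+1$ for $x\in S$, so $w^S$ is also the fixed point for each two-element subset of $S$. The three comparisons thus use the same scores, and
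$$\mu_{ab}+\mu_{bc}+\mu_{ca}=H_{ab}+H_{bc}+H_{ca}=:\Xi.$$
All three summands on the left are positive. Consequently,
$$0<H_{ab}+\frac{s^S_a-s^S_b}{16}\le\Xi,\qquad0<H_{bc}+\frac{s^S_b-s^S_c}{16}\le\Xi,\tag{5}$$
and $z$ lies in the event $F=\{(B_a+B_b+B_c)/3\ge\max_{x\notin S}B_x-m^{-0.3}\}$.

**Step 5: The probability of a cycle.** Fix $a,b,c$. Only rankings with both extremes in $S$ contribute to $\Xi$, so $\mathbb E\,\Xi^2=O(m^{-2})$. The variables $H_{xy}$ are independent of the variables $Y_{pq,x}$, because $\beta_x$ has mean zero given the first and the last alternative.

Condition on all $H_{xy}$ and on all $Y_{pq,x}$ with $x\notin S$. This determines $\Xi$. It determines whether $F$ occurs, because $\sum_xB_x=0$. It also determines the map $\Psi_S$. Let $\hat w$ be its fixed point if (R1) and (R2) hold for all $x\notin S$, which is all that existence and uniqueness required. Otherwise let $\hat w=\mathbf 1_S$. At good points, $\hat w=w^S$.

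For $p,q\notin S$, the pairs $(Y_{pq,a}-Y_{pq,b},\,Y_{pq,b}-Y_{pq,c})$ are independent of each other and, by exchangeability, of the conditioning. Their covariance matrix is $\nu\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. Since $\hat w_p=\hat w_q=0$ for $\Omega(m^2)$ pairs $\{p,q\}$, the vector $(s_a(\hat w)-s_b(\hat w),\,s_b(\hat w)-s_c(\hat w))$ has conditional density $O(1)$. Hence the good points in $F$ that satisfy (5) have measure
$$O\big(\mathbb E[\Xi^2\mathbf 1_F]\big)=O(m^{-2})\,\gamma(F).$$

Let $\bar\Phi$ be the standard normal tail function and $\xi^*=\max_{x\notin S}\xi_x$. Then $\gamma(F)=\mathbb E\,\bar\Phi(\sqrt3(\xi^*-m^{-0.3}))$. With probability $1-O(m^{-3})$, we have $2\le\xi^*\le4\sqrt{\log m}$. For $t$ in this range, $\bar\Phi(t)=\Theta(e^{-t^2/2}/t)$ gives
$$\bar\Phi\big(\sqrt3(t-m^{-0.3})\big)=O(\log m)\,\bar\Phi(t)^3.$$
As $\bar\Phi(\xi^*)$ is the minimum of $m-3$ independent uniform variables, its third moment is $O(m^{-3})$. Thus $\gamma(F)=O(m^{-3}\log m)$. Summing over all triples yields $\gamma(T)=O(\log m/m^2)$. ∎

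### 3.2 Proof of the lower bound

Fix a margin system and put $\tau=\gamma(T)$. By Proposition 1, it suffices to prove $\tau=\Omega(\log m/m^2)$. Let
$$C_t(z)=\{a\in A:\varphi_a(z)\ge-t\}$$
be the set of *contenders* at distance $t$. We first show that three close contenders force nearby ties. We then show that three close contenders cannot be too rare.

**Lemma 2.** *Let $a,b,c$ be distinct elements of $S\subseteq A$, let $k=|S|$, and let*
$$v=v(S,a,b,c)=2\sum_{d\in S\setminus\{a,c\}}(e_{ad}-e_{dc})+(e_{ca}-e_{ac})+2k(e_{ac}-e_{ab}).$$
*For every $x\in S$ there is $y\in S$ such that $\varphi_x(z+tv)+\varphi_y(z)\le-t$ for all $z\in V$ and $t\ge0$.*

*Proof.* Given $x\ne y$, call a ranking *low* if $y$ is last or $x$ is first, and *high* if $y$ is first or $x$ is last. Give the transfer from $\pi$ to $\sigma$ the value $[\pi\text{ low}]+[\sigma\text{ high}]-1$.

By (M2), applied to a transfer or its reverse, a transfer of value $0$ either never decreases $\varphi_y$ or never increases $\varphi_x$. Assign it to $y$ or to $x$ accordingly. A transfer of value $-1$ decreases $\varphi_y$ at rate at most one, and we assign it to $y$. Split a transfer of value $1$ into three by passing through a ranking $x,\dots,y$ and then a ranking $y,\dots,x$. The outer two have value $0$. The middle one increases $\varphi_y$ at rate one and is assigned to $y$.

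Now move from $z$ to $z+tv$, carrying out the transfers assigned to $y$ first. Applying (M1) at the intermediate point shows that $\varphi_x(z+tv)+\varphi_y(z)$ is at most $-t$ times the total weighted value of $v$. It remains to choose $y$ such that this value is at least one.

- For $x=a$, take $y=c$. All sources are low, and the target $e_{ca}$ is high.
- For $x\in S\setminus\{a,c\}$, take $y=a$. All targets except $e_{ca}$ are high, and the source $e_{xc}$ is low. The value is at least $2-1$.
- For $x=c$, take $y=b$. The last term has value $2k$, and the others have total weight $2k-3$. ∎

This settles the case of bounded $m$. By (M3), all $\varphi_a(0)$ are equal. If they are at most $-1$, let $z^*=0$. Otherwise let $z^*=2v(A,a,b,c)$. In both cases $\varphi_x(z^*)\le-1$ for all $x$, so $T$ contains the unit ball around $z^*$. Thus $\tau$ is bounded below by a positive number that depends only on $m$.

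From now on, let $m$ be large. Put $r=1/m$, $t^*=m^{-0.9}$, and $K=2\cdot3^{21}$.

**Lemma 3.** *We have $\gamma(|\varphi_a|\le4r)=O(m^{-1.4})$ for every $a$, and $\gamma(|C_{t^*}|\ge K)\le m^{-6}$.*

*Proof.* For Borel sets $E$,
$$\gamma(E+v)=\int_Ee^{-\langle z,v\rangle-\|v\|^2/2}\,d\gamma(z).\tag{6}$$
Let $v=tu_a$ with $0\le t\le m^{-0.6}$, so that $\|v\|^2\le2m^{-0.2}$. The integrand is at least $1/2$ unless $\langle z,v\rangle>1/2$. Therefore
$$\gamma(E)\le2\gamma(E+tu_a)+\eta,\qquad\text{where }\eta=\exp(-m^{0.2}/16).\tag{7}$$

The translates of $\{|\varphi_a|\le4r\}$ by $9jru_a$, for $1\le j\le m^{0.4}/9$, are disjoint subsets of $\{\varphi_a>0\}$. This set has measure at most $1/m$, so (7) gives the first claim.

For the second, let $p(t)=\gamma(|C_t|\ge K)$ and $E_a=\{z:|C_t(z)|\ge K,\ a\in C_t(z)\}$. For $t>0$, all points of $E_a+2tu_a$ satisfy $\varphi_a>0$ and $|C_{3t}|\ge K$. These translates are thus disjoint for different $a$. If $2t\le m^{-0.6}$, it follows that
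$$Kp(t)\le\sum_a\gamma(E_a)\le2p(3t)+m\eta.$$
Starting from $t^*$, we may apply this inequality $\lfloor0.3\log_3m\rfloor$ times. We obtain $p(t^*)\le3^{21}m^{-6.3}+m\eta\le m^{-6}$. ∎

**Lemma 4.** $\gamma(|C_{4r}|\ge3)=O(\tau+m^{-6})$.

*Proof.* By Lemma 3, it suffices to show that $E=\{|C_{4r}|\ge3,\ |C_{t^*}|<K\}$ has measure $O(\tau)$. Let $t_j=4r(4K)^j$, and note that $3t_K\le t^*$. For each $z\in E$ there is $j<K$ with $C_{t_j}(z)=C_{t_{j+1}}(z)$. Call this set $S$.

For any distinct $a,b,c\in S$, the point $z+t_jv(S,a,b,c)$ lies in $T$. For alternatives in $S$, this follows from Lemma 2. For the others, it follows from (1) and $|v(S,a,b,c)|\le4K$.

The sum of $v(S,a,b,c)$ over all ordered triples is zero. Indeed, by symmetry it gives the same coefficient to every $e_{xy}$ with $x,y\in S$, and these coefficients sum to zero. So we can choose the triple such that $\langle z,v\rangle\le0$.

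Making all choices in a fixed order defines a piecewise translation $z\mapsto z+t_jv$ from $E$ to $T$. Since $\|t_jv\|\le8Kmt_j=O(1)$, equation (6) shows that each piece loses at most a constant factor of its measure.

If $z$ and $z'$ have the same image, then $|z-z'|\le2t_K$. The set $S$ used for $z'$ is then contained in $C_{t^*}(z)$, which has fewer than $K$ elements. Each point of $T$ thus has at most $2^KK^4$ preimages, and $\gamma(E)=O(\tau)$. ∎

The next lemma concerns Gaussian space alone. Let $h=400/\log m$ and $\varrho=1-h$. Let $Z_1,Z_2,Z_3$ be jointly Gaussian, each with law $\gamma$, such that any two have cross-covariance $\varrho$ times the identity.

A *cochain* is a symmetric Borel function $\alpha\colon V^2\to\mathbb F_2$. For a cochain $\alpha$ and a Borel set $U$, define, modulo two,
$$\delta U(x,y)=\mathbf 1_U(x)+\mathbf 1_U(y),\qquad\delta\alpha(x,y,z)=\alpha(x,y)+\alpha(y,z)+\alpha(z,x).$$
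Put $\operatorname{wt}(\alpha)=\Pr[\alpha(Z_1,Z_2)=1]$ and $\operatorname{wt}(\delta\alpha)=\Pr[\delta\alpha(Z_1,Z_2,Z_3)=1]$.

**Lemma 5.** *Let $m$ be large, let $(U_a)_{a\in I}$ be a Borel partition of $V$ with $|I|=m+1$, and let $\alpha_{ab}=\alpha_{ba}$ be cochains. Suppose that, for every $a\in I$,*
$$\delta U_a=\sum_{b\ne a}\alpha_{ab}\qquad\text{and}\qquad\gamma(U_a)+\sum_{b\ne a}\operatorname{wt}(\alpha_{ab})\le m^{-0.2}.$$
*Then $\sum_{\{a,b\}}\operatorname{wt}(\delta\alpha_{ab})\ge1/100$.*

The proof is in the Appendix. We apply the lemma with $\alpha_{ab}$ counting crossings between $U_a$ and $U_b$, so that $\delta\alpha_{ab}$ detects places where three parts meet. We may assume that $\tau\le m^{-1.5}$.

**Step 1: A partition.** Let $I=A\cup\{0\}$, where the new label $0$ stands for a tie, and set $\varphi_0\equiv-2r$. For offsets $\theta\in[0,r]^I$, give each $z\in V$ the label $a\in I$ that maximizes $\varphi_a(z)+\theta_a$, breaking ties in a fixed order. Let $U_a$ be the set of points labeled $a$.

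Put $g_a=\varphi_a+4r$ for $a\in A$ and $g_0=-\max_{a\in A}\varphi_a$. These functions are $1$-Lipschitz, do not depend on $\theta$, and satisfy $g_a\ge r$ on $U_a$. Let $E_a=\{g_a\ge0\}$, and write $E_{ab}$ and $E_{abc}$ for the intersections of these sets over distinct labels.

We have $E_0=T$, and (M1) implies $E_{ab}\subseteq\{|\varphi_a|\le4r\}$ for $a\in A$. Outside a set of measure $m^{-6}$, each point lies in at most $K$ of the sets $E_a$. Lemmas 3 and 4 therefore give, for every $a\in I$,
$$\gamma(E_a)=O(m^{-1}),\qquad\sum_{b\ne a}\gamma(E_{ab})=O(m^{-1.4}),\qquad\sum_{\{x,y,w\}\subseteq I}\gamma(E_{xyw})=O(\tau+m^{-3}).\tag{8}$$

**Step 2: A random triangle.** Subdivide the simplex $\{\lambda\in\mathbb R^3_{\ge0}:\sum_i\lambda_i=1\}$ into $Q^2$ congruent small triangles. Map each grid point $\lambda$ to
$$Z_\lambda=\frac{\lambda_1Z_1+\lambda_2Z_2+\lambda_3Z_3}{\sqrt{\varrho+h\sum_i\lambda_i^2}},$$
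which has law $\gamma$. For the rest of the proof, $o(1)$ refers to $Q\to\infty$ with the margin system fixed, and is uniform in $\theta$.

For neighboring grid points, the difference of the numerators has covariance $2h/Q^2$ times the identity. Hence $(Z_\lambda,Z_{\lambda'})$ is distributed as $(Z,\,Z\cos\omega+Z'\sin\omega)$, where $Z,Z'$ are independent with law $\gamma$ and $\omega=O(\sqrt h/Q)$.

Let $g$ be $1$-Lipschitz. By Rademacher's theorem, $(g(Z\cos\omega+Z'\sin\omega)-g(Z))/\omega$ converges almost surely to $\langle\nabla g(Z),Z'\rangle$ as $\omega\to0$. Given $Z$, this limit is centered normal with variance at most one. The quotient is dominated by $\|Z\|+\|Z'\|$. Thus, for every fixed Borel set $E$ and $j\in\{1,2\}$,
$$\mathbb E\big[\mathbf 1_E(Z_\lambda)\,|g(Z_{\lambda'})-g(Z_\lambda)|^j\big]\le O(\sqrt h/Q)^j\big(\gamma(E)+o(1)\big),\tag{9}$$
uniformly over neighboring grid points.

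Let $\mathcal G$ be the event that $\|Z_\lambda-Z_{\lambda'}\|\le r/2$ for all neighboring grid points. These distances are $O(1/Q)\sum_i\|Z_i\|$, so $\Pr[\mathcal G]=1-o(1)$.

**Step 3: Crossings.** The points on the side from $Z_1$ to $Z_2$ depend only on $Z_1$ and $Z_2$, and do so symmetrically. Let $\alpha_{ab}(Z_1,Z_2)$ be the parity of the number of steps along this side whose ends have the labels $a$ and $b$. This defines cochains with $\delta U_a=\sum_{b\ne a}\alpha_{ab}$.

Suppose that $\mathcal G$ occurs and $\alpha_{ab}(Z_1,Z_2)=1$. Then $g=\min(g_a,g_b)$ is at least $r/2$ at some point of the side. So either $Z_1\in E_{ab}$, or the absolute increments of $g$ over the steps that end in $E_{ab}$ sum to at least $r/2$. By Markov's inequality and (9),
$$\operatorname{wt}(\alpha_{ab})\le\big(1+O(\sqrt h/r)\big)\gamma(E_{ab})+o(1).$$
By (8), $\gamma(U_a)+\sum_{b\ne a}\operatorname{wt}(\alpha_{ab})=O(m^{-0.4})+o(1)$. Hence Lemma 5 applies for all $\theta$ once $Q$ is large.

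**Step 4: Three labels meet.** Call a small triangle *colorful* if its vertices have three different labels. Each interior edge belongs to two small triangles, and only a colorful triangle has an odd number of edges labeled $\{a,b\}$. So $\delta\alpha_{ab}(Z_1,Z_2,Z_3)=1$ requires a colorful triangle with labels $a$ and $b$. By Lemma 5, for every $\theta$,
$$\tfrac1{100}\le3\,\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{colorful triangles}\}\big]+o(1).\tag{10}$$

Now draw $\theta$ uniformly from $[0,r]^I$, independently of the $Z_i$. Fix a small triangle with vertices $X,X',X''$ and distinct labels $a,b,c$, and let
$$\Delta=\sum_{x\in\{a,b,c\}}\big(|\varphi_x(X')-\varphi_x(X)|+|\varphi_x(X'')-\varphi_x(X)|\big).$$
Suppose that $\mathcal G$ occurs and the vertices are labeled $a,b,c$ in this order. Then $X\in E_{abc}$, and
$$0\le\varphi_a(X)+\theta_a-\varphi_x(X)-\theta_x\le\Delta\qquad\text{for }x\in\{b,c\}.$$
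Given the vertices and $\theta_a$, this confines each of $\theta_b$ and $\theta_c$ to an interval of length $\Delta$. By (9), the probability of this event is at most
$$r^{-2}\,\mathbb E[\mathbf 1_{E_{abc}}(X)\Delta^2]\le O\Big(\frac{h}{r^2Q^2}\Big)\big(\gamma(E_{abc})+o(1)\big).$$
Sum over all labels and all $Q^2$ triangles, use (8) and (10), and let $Q\to\infty$. This gives
$$\frac1{100}\le O\Big(\frac{m^2}{\log m}\Big)(\tau+m^{-3}).$$
Hence $\tau=\Omega(\log m/m^2)$, which completes the proof of Theorem 1. ∎

Six remarks put the theorem in context. Limits are taken by first letting $n\to\infty$ and then $m\to\infty$.

**Remark 1 (Set-monotonic SCFs).** An SCF is set-monotonic if moving an unchosen alternative down in an agent's ranking never changes the choice set (Brandt, 2015). If such an SCF is fair and $f(R)=\{a\}$, then $a$ is a Condorcet winner. To see this, suppose that $\operatorname{maj}_R(a,b)\le0$. Move all alternatives other than $a$ and $b$ to the bottom in a common order. Then move $b$ below $a$ for $-\operatorname{maj}_R(a,b)$ agents. The choice set is $\{a\}$ after each step. Yet, up to the names of agents, the second step just exchanges $a$ and $b$, which contradicts fairness.

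As $n\to\infty$, the probability of a Condorcet winner tends to $m\,\mathbb E[(1-\bar\Phi(\xi/\sqrt2))^{m-1}]$, where $\xi$ is standard normal (see Niemi and Weisberg, 1968). Splitting the expectation at $\xi=\sqrt{3\log m}$ shows that this vanishes as $m\to\infty$. So the fraction of ties tends to one for all fair set-monotonic SCFs, while the optimal fraction under Kelly-strategyproofness tends to zero.

**Remark 2 (Three alternatives).** For $m=3$, every fair Kelly-strategyproof SCF names a single winner only if it is a Condorcet winner. Indeed, all changes made in Remark 1 then support $a$, so Lemma 1 can replace set-monotonicity. The Condorcet rule, which returns the Condorcet winner if there is one and $A$ otherwise, is Kelly-strategyproof (Gärdenfors, 1976). It therefore minimizes the fraction of ties for every $n$. As $n\to\infty$, this minimum tends to Guilbaud's (1952) number $\frac14-\frac3{2\pi}\arcsin\frac13\approx0.088$.

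**Remark 3 (Condorcet extensions).** Rare ties cannot be achieved by a Kelly-strategyproof SCF that always selects a Condorcet winner uniquely. Suppose that $n$ is large, $R$ is balanced, $f(R)=\{a\}$, and $\operatorname{maj}_R(b,a)>0$. Let all agents who rank $a$ first move $b$ to second place. These changes support $a$ but make $b$ a Condorcet winner, contradicting Lemma 1. On balanced profiles, a unique winner must thus be undefeated, and the fraction of ties tends to one as in Remark 1.

**Remark 4 (Borda's rule and a simpler rule).** The SCF from Section 3.1 agrees with Borda's rule with probability tending to one. By (4), its winner maximizes $B_x$ up to $O(m^{-0.35})$ with high probability. The normalized Borda scores differ from $B$ by $O(m^{-0.45})$ with high probability, whereas the gap between the two largest entries of $B$ is typically of order $1/\sqrt{\log m}$.

If one only wants ties to vanish, one can drop the terms $G_{ab}$. The resulting margin system seeks a Condorcet winner after making each agent indifferent between all alternatives other than his extremes. With high probability, $H_{ab}=d_a-d_b+O(m^{-0.9})$ for all $a\neq b$, where $d_a=\langle z,u_a\rangle/(2m)$. The two largest $d_a$ typically differ by order $1/\sqrt{m\log m}$, so the probability of a winner tends to one.

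**Remark 5 (Lotteries).** A social decision scheme returns a lottery over $A$. It is *weakly strategyproof* if no agent can obtain a lottery that strictly stochastically dominates the truthful one. Brandt and Lederer (2024) showed that such schemes can approximate plurality and Copeland's rule arbitrarily well. Our proof determines how often a fair one has to randomize at all.

Lemma 1 holds for the supports of a weakly strategyproof scheme, so the lower bound applies. Conversely, choose $a$ if $\varphi_a(z(R))>n^{-1/2}$ in the margin system of Section 3.1, and the uniform lottery otherwise. Adjacent profiles never have different sure winners, and $a$ is comparable to the uniform lottery only if it is ranked first or last. By (M2), this scheme is weakly strategyproof. For large electorates, the least fraction of profiles that require randomization is thus $\Theta(\log m/m^2)$.

**Remark 6 (Scope).** The lower bound needs both parts of fairness. Dictatorships are neutral, majority voting between two fixed alternatives with a fixed tie-breaker is anonymous, and both are strategyproof and never tied. Theorem 1 concerns individual manipulation, linear preferences, and the uniform distribution on profiles. We have not optimized its constants, and the proofs give very poor values for them. The exact limit for $m\ge4$ remains open, as does the optimal fraction of ties when $n$ is not large relative to $m$.

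## Appendix

We prove Lemma 5. The distinction between heavy and light points follows Kaufman, Kazhdan, and Lubotzky (2016) and Evra and Kaufman (2016). The way small cochains are then filled in follows Gromov (2010).

We use the following consequence of Nelson's (1973) hypercontractive inequality. If $X$ and $Y$ are jointly Gaussian with law $\gamma$ and cross-covariance $\rho\in[0,1]$ times the identity, then
$$\Pr[X\in U,\,Y\in U]\le\gamma(U)^{2/(1+\rho)}.\tag{11}$$
Since $2/(1+\varrho)\ge1+h/2$ and $e^{-20}<10^{-8}$, this yields
$$\Pr[Z_1,Z_2\in U]\le10^{-8}\gamma(U)\qquad\text{whenever }\gamma(U)\le m^{-0.1}.\tag{12}$$

**Lemma 6.** *Let $m$ be large and $\operatorname{wt}(\alpha)\le m^{-0.2}$. There is a Borel set $D$ with $\gamma(D)\le4\operatorname{wt}(\alpha)$ and $\operatorname{wt}(\alpha+\delta D)\le44\operatorname{wt}(\delta\alpha)+m^{-3}$.*

*Proof.* Write $\alpha_{ij}=\alpha(Z_i,Z_j)$, $w=\operatorname{wt}(\alpha)$, and $d=\operatorname{wt}(\delta\alpha)$. Let $p(x)=\Pr[\alpha_{12}=1\mid Z_1=x]$ and $q=\min(p,1-p)$. Let $F=\{p>10^{-6}\}$ be the set of heavy points, and let $D_1=\{p>1/2\}\subseteq F$. By Markov's inequality, $\gamma(D_1)\le2w$ and $\gamma(F)\le10^6w\le m^{-0.1}$.

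Given $Z_1$, the vectors $Z_2$ and $Z_3$ have correlation $\varrho/(1+\varrho)\le1/2$. Apply (11) to this conditional distribution, both for the set where $\alpha(Z_1,\cdot)=1$ and for its complement. We obtain
$$\Pr[\alpha_{12}=\alpha_{13}=1\mid Z_1]\le p^{4/3},\qquad\Pr[\alpha_{12}=1,\alpha_{13}=0\mid Z_1]\ge q-q^{4/3}\ge q/5.$$
Inequality (12) and the first of these bounds give, respectively,
$$\Pr[Z_1,Z_2\in F]\le w/100,\qquad\Pr[Z_1\notin F,\ \alpha_{12}=\alpha_{13}=1]\le w/100.\tag{13}$$

If $\delta\alpha(Z_1,Z_2,Z_3)=0$ and $\alpha_{12}=1$, then $\alpha_{13}=1$ or $\alpha_{23}=1$. By (13) and symmetry,
$$\Pr[Z_1,Z_2\notin F,\ \alpha_{12}=1]\le d+w/50.$$
Distinguishing whether $Z_2\in F$, we similarly get
$$\mathbb E[q(Z_1)\mathbf 1_F(Z_1)]\le5\Pr[Z_1\in F,\ \alpha_{12}=1,\ \alpha_{13}=0]\le5(d+w/50).$$

When $Z_2\notin F$, the value of $\alpha+\delta D_1$ at $(Z_1,Z_2)$ is $\alpha_{12}+\mathbf 1_{D_1}(Z_1)$. Given $Z_1$, the latter expression equals one with probability $q(Z_1)$. Splitting according to whether two, one, or none of $Z_1,Z_2$ are heavy, we find
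$$\operatorname{wt}(\alpha+\delta D_1)\le w/100+10(d+w/50)+(d+w/50)\le11d+w/4.$$

So if $w>44d$, replacing $\alpha$ with $\alpha+\delta D_1$ at least halves its weight, and it leaves $\delta\alpha$ unchanged. Repeat this until the weight is at most $44d+m^{-3}$, and let $D$ be the symmetric difference of the sets used. Then $\gamma(D)\le2w(1+\frac12+\cdots)=4w$. ∎

*Proof of Lemma 5.* Apply Lemma 6 to each $\alpha_{ab}$ to obtain sets $D_{ab}=D_{ba}$. Let $U_a'$ be the symmetric difference of $U_a$ and all $D_{ab}$ with $b\ne a$. Each $D_{ab}$ is used twice, so every point lies in an odd number of the sets $U_a'$. Hence $\sum_a\gamma(U_a')\ge1$.

Since $\gamma(U_a')\le4m^{-0.2}\le m^{-0.1}$, inequality (12) gives
$$\operatorname{wt}(\delta U_a')=2\gamma(U_a')-2\Pr[Z_1,Z_2\in U_a']\ge\gamma(U_a').$$
Finally, $\delta U_a'=\sum_{b\ne a}(\alpha_{ab}+\delta D_{ab})$. Therefore
$$1\le\sum_a\operatorname{wt}(\delta U_a')\le88\sum_{\{a,b\}}\operatorname{wt}(\delta\alpha_{ab})+\frac{m(m+1)}{m^3},$$
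which proves the claim for large $m$. ∎
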